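# Relearning Space Partitions Can End Exploration: Linear Regret for LaP³ with Uniform Leaf Sampling on an Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

LaP³ [1] maximizes a black-box reward by learning a partition tree from its samples, descending the tree by upper confidence bounds, and periodically relearning the tree. Its regret analysis covers fixed regions and leaves the effect of relearning open. We show that relearning can end exploration permanently. We study the algorithm on an interval, with exact 2-means splits, maximum-margin boundaries and uniform sampling in the leaves. For every choice of hyperparameters, every nondegenerate interior local maximum of a $C^2$ reward is a trap: with positive probability, all queries stay near it and converge to it. The expected regret is therefore linear whenever such a maximum is not global, which already happens for a cubic polynomial. For given hyperparameters, there are also smooth rewards on which failure has probability arbitrarily close to one. If the algorithm keeps its old boundaries instead, its queries are almost surely dense.

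## 1 Introduction

Path planning and many design problems ask for a maximizer of a multimodal reward $f$ that can only be evaluated pointwise. Local methods can be caught by a poor local maximum. Partition methods such as DOO and SOO [4] avoid this by dividing the search space into regions and continuing to visit the less promising ones, but their partitions are designed in advance.

LaMCTS [2] and LaP³ [1] learn the partition from the samples, and rebuild it as more samples arrive. To guard against a misleading partition, they select regions by an upper confidence bound (UCB). Yang et al. [1] prove a sublinear regret bound for fixed regions, and argue informally that recursive splitting should preserve it at all horizons. They list the effect of relearning as an open question.

In this paper, we show that no sublinear bound extends to the relearned tree. We analyze LaP³ in one dimension, with exact clustering and uniform leaf sampling, and prove that **every nondegenerate interior local maximum traps the search with positive probability**. This holds however large the exploration constant is, and however good the reward is elsewhere. Relearning is the cause, since the same algorithm with permanent boundaries approaches the optimal value of every continuous reward.

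The mechanism is as follows. The exploration bonus of a neglected region grows only through the sample count of its *parent*. In a permanent tree, that count tends to infinity. In a relearned tree, the samples near a smooth peak attract the top splits, and a neglected region is repeatedly given a new parent with few samples.

## 2 Latent Space Partitions for Path Planning (LaP³)

Let $\Omega$ be a compact interval and $f:\Omega\to\mathbb R$ a continuous reward with maximum $f^*$. We write $x_t$ for the $t$-th query and $S_t=\{x_1,\dots,x_t\}$. We use the identity encoder and the uniform leaf sampler described in [1, Sec. 2].

> **Algorithm 1.** Parameters: $C_p>0$, $N_{\rm init}\ge1$, $N_{\rm par}\ge1$, $N_{\rm thres}\ge2$.
>
> 1. Draw $N_{\rm init}$ uniform samples from $\Omega$.
> 2. Now, and after every $N_{\rm par}$ further samples, rebuild the tree from the root $\Omega$. Recursively split each node holding at least $N_{\rm thres}$ samples: compute an optimal 2-means clustering of its points $(x,f(x))$, and cut midway between the two clusters.
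> 3. In each round, descend from the root. At node $Q$, choose the child $J$ that maximizes
> $$v_J+C_p\sqrt{2\ln N_Q/N_J},$$
> where $N_J$ is the current number of samples in $J$ and $v_J$ is their largest value.
> 4. Query a uniform point of the leaf reached.

The midpoint cut is the hard-margin linear SVM. If the clusters interleave, any cut with samples on both sides may be used; this never happens on the runs used for our lower bounds. Ties are broken by any fixed rule that depends only on the data. Our proofs also cover clustering on $x$ alone, as in [1, Alg. 2].

Following [1], the total regret is $R(T)=\sum_{t\le T}(f^*-g_t)$, where $g_t$ is the best value sampled so far in the region selected in round $t$.

## 3 A Theoretical Understanding of Partition Relearning

### 3.1 Regret Analysis with Relearned Sub-Regions

All results hold for every choice of the four parameters. The proofs are in Appendix A.

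**Definition 1 (smooth peak).** An interior point $x^\circ$ is a *smooth peak* if $f$ is $C^1$ near $x^\circ$ and, for some $p>1$ and $\kappa_1,\kappa_2>0$,
$$\kappa_1|x-x^\circ|^{p-1}\le-\operatorname{sign}(x-x^\circ)f'(x)\le\kappa_2|x-x^\circ|^{p-1}$$
near $x^\circ$. A *basin* is a closed interval of length at most 1, with $x^\circ$ in its interior, on which these conditions hold and $|f'|\le0.01$.

Every sufficiently small interval around a smooth peak is a basin. A $C^2$ reward has a smooth peak, with $p=2$, at each interior point where $f'=0$ and $f''<0$.

A heuristic calculation shows why smoothness matters. UCB places about $r^{-2p}$ samples at distance $r$ from the peak. These contribute about $r^{2-2p}$ to the clustering objective. For $p>1$ the smallest scales dominate, so the first cuts fall near the peak. The proof must establish enough of this picture for samples that themselves depend on all earlier trees. The following property suffices.

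**Definition 2 (spread tails).** A *right tail* of $S_t$ is a set $S_t\cap[a,\infty)$, and left tails are defined symmetrically. For a finite set $B$, let $V(B)$ be its sum of squared deviations from its mean. We call $B$ *$\gamma$-spread* if $V(B)\ge|B|^\gamma$.

In the next two lemmas, the search space is a basin. The first says that, while large tails are spread, samples cannot pile up in a short window of poor values.

**Lemma 1.** Fix $\gamma\in(0,1)$ and let $n$ be sufficiently large. Let $W\subseteq\Omega$ be a closed interval of length $w$. Suppose that:

- at time $t$, there are at least $n/2$ samples in $W$ and at most $n$ in $[\min W,\infty)$;
- before time $t$, every right tail with at least $n$ points is $\gamma$-spread.

Let $t_0$ be the first time at which $W$ holds at least $n/4$ samples. Then
$$\max_{S_{t_0}}f-\max_Wf=O\big(\sqrt w\,(\ln n)^{1/4}+n^{-1/3}\big).$$

The second says that the algorithm maintains this hypothesis by itself.

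**Lemma 2.** There is $\gamma>0$ such that, almost surely, for some finite $n_0$, every left or right tail of every $S_t$ with at least $n_0$ points is $\gamma$-spread.

Together they force the suboptimal samples ranked between $2^{j-1}$ and $2^j$ from the outside to occupy a length of order at least $j^{-1/2}$. These lengths have a divergent sum, so only finitely many such samples fit.

**Theorem 1.** If $\Omega$ is a basin of a smooth peak $x^\circ$, then Algorithm 1 satisfies $x_t\to x^\circ$ almost surely.

Thus only finitely many queries ever fall outside any neighborhood of the peak. Since the outermost leaves are selected only finitely often, the search can miss everything beyond the basin.

**Theorem 2.** Let $f$ be continuous on a compact interval $\Omega$, and let $I\subseteq\Omega$ be a basin of a smooth peak $x^\circ$. With some probability $q>0$, all queries of Algorithm 1 lie in $I$ and converge to $x^\circ$. Consequently,
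$$\mathbb E[R(T)]\ge q\,(f^*-f(x^\circ))\,T\qquad\text{for all }T.$$

**Corollary 1.** For every choice of parameters and every $\delta>0$, there is a $C^\infty$ reward $f:[-\frac12,\frac12]\to[-1,1]$ on which, with probability at least $1-\delta$, Algorithm 1 has $R(T)\ge0.99\,T$ for all $T$.

### 3.2 Implications of Theorem 2

**Tuning does not restore a guarantee.** Take $f(x)=x^3-x^2$ on $[-1,2]$. A third of the domain is better than the peak at 0, yet $\mathbb E[R(T)]=\Theta(T)$ for all parameter values. The failure persists under small $C^2$ perturbations of the reward.

**An ideal latent space does not restore it either.** On $\Omega\times[0,1]^{d-1}$, let the reward depend only on the first coordinate, and let the encoder return that coordinate. The encoded queries then follow Algorithm 1. Our results therefore give examples in every ambient dimension.

**The effect of relearning.** Suppose that Step 2 keeps all existing cuts and only splits leaves, recursively, once they reach $N_{\rm thres}$ samples.

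**Proposition 1.** For every continuous $f$, the queries of this variant are almost surely dense in $\Omega$. In particular, $\max_{S_t}f\to f^*$.

### 3.3 Related Work and Limitations

The closest lower bounds for tree search are those of Coquelin and Munos [6], corrected and extended by Orseau and Munos [7]. On a specially built fixed tree, UCT [5] needs a tower of exponentials to find the optimum, but it does eventually find it. Here the algorithm builds its own trees, the reward can be a cubic, and the delay is infinite with positive probability. We use their observation that a step to the worse child at least halves the count.

Bull [8] and Yarotsky [9] prove inconsistency for versions of expected improvement. Bull uses estimated prior parameters and rewards with flat pieces. Yarotsky shows that the queries converge when the objective is the negated kernel and the search starts at its optimum. Corollary 1 uses the same device as these works, hiding a bump where no query falls. Theorem 2 needs no tailored reward. The exchange argument in Lemma 3 below is a many-point form of the step in Hartigan's method [11].

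Positive results for learned partitions assume fixed regions [1], a halving oracle [3], or a learned subspace followed by optimistic optimization [10]. In particular, we do not contradict Theorem 1 of [1], which uses fixed regions and ground-truth confidence bounds.

Our analysis needs a one-dimensional partition space, exact 2-means, midpoint cuts and uniform leaf sampling. It does not cover the CMA-ES sampler used in the experiments of [1], or the mean score of LaMCTS. We give no numerical bound on $q$, which may be very small.

## 4 Conclusion

For LaP³ on an interval with exact splits and uniform leaf sampling, relearning makes every smooth peak a possible final destination of the search. A sublinear regret guarantee for smooth multimodal rewards therefore requires a change to the algorithm. Keeping the old cuts is enough to restore consistency. Whether the trap persists with higher-dimensional partitions or mean scores remains open.

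## A Proofs

In A.1–A.5, $\Omega$ is a basin and $x^\circ=0$. Then $f(0)-f(x)\asymp|x|^p$. If $x,x'$ are on the same side of 0 and $|x'|\ge|x|+u$, then $f(x)-f(x')\gtrsim u^p$. Implied constants may depend on $f$, $\Omega$ and the parameters, and in Lemma 1 also on $\gamma$.

A *period* is a run of rounds using one tree. The initial draws form a period with the single leaf $\Omega$. Periods have length at most $P=\max(N_{\rm init},N_{\rm par})$. A sample is *fitted* if it precedes the current period. We write $n_J$ for the fitted count of node $J$, so $n_J\le N_J\le n_J+P$.

Cuts are midpoints of consecutive fitted samples, so every point shares a leaf with its nearest fitted sample. We ignore null events, such as coinciding samples.

### A.1 Two Lemmas on a Single Step

**Lemma 3.** Consider a split node with $n$ fitted samples $X$ of mean $\mu$. Its optimal clusters are separated by a cut $\tau$. Call them $L$ and $R$, with sizes $n_L,n_R$ and means $\mu_L<\mu_R$, and put
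$$D=\mu_R-\mu_L,\qquad m=\min(n_L,n_R),\qquad \Gamma=\frac{n_Ln_R}{n}D^2\le mD^2.$$

(a) Every $Z\subseteq X$ satisfies $\big(\sum_{x\in Z}(x-\mu)\big)^2\le1.001|Z|\Gamma$. Moreover, $\operatorname{diam}(X)^2\le5\Gamma$ and $V(X)\le3\Gamma(1+\ln n)$.

(b) We have $\max L\le\mu_R-0.499D$ and $\mu_L+D/5\le\tau\le\mu_R-D/5$.

(c) For $1\le j\le m$, the $j$-th fitted sample on either side of $\tau$ is at distance at least $jD/(26m)$ from $\tau$.

*Proof.* The *gain* of a bipartition is the decrease it produces in the sum of squares. It is the sum of an $x$-gain and an $f$-gain. Let $G$ be the largest possible $x$-gain. Splitting off a proper subset $Z$ has $x$-gain $\frac{n}{|Z|(n-|Z|)}\big(\sum_Z(x-\mu)\big)^2$. Hence, for all $Z\subseteq X$,
$$\Big(\sum_Z(x-\mu)\Big)^2\le|Z|G,\qquad\sum_Z|x-\mu|\le\sqrt{2|Z|G}.\tag{1}$$

Compare the mean reward of each optimal cluster with $f(\mu)$. By (1), the two mean rewards differ by at most $0.02\sqrt{2G/m}$. The $f$-gain is thus at most $0.0008G$, and optimality forces the $x$-gain to be at least $0.9992G$. So the difference $u=(u_x,u_f)$ of the planar centroids has $|u_f|<|u_x|$.

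Let $\psi(x)$ be the projection of $(x,f(x))$ onto $u$, normalized so that the centroids map to 0 and 1. It is strictly monotone. Each point is at least as close to its own centroid as to the other, so $\psi\le1/2$ on one cluster and $\psi\ge1/2$ on the other. The clusters are therefore separated. Orient $\psi$ to be increasing. Separation gives $|u_f|\le0.01D$, and hence $0<\psi'\le1.001/D$.

The first claim of (a) follows from (1) and $\Gamma\ge0.9992G$. It bounds the $k$-th largest deviation of either sign by $\sqrt{1.001\Gamma/k}$, which gives the other two claims.

For (b), $\psi(\max L)\le1/2$, while $\psi$ has mean 1 on $R$. So $\max L\le\mu_R-0.499D$, and symmetrically $\min R\ge\mu_L+0.499D$. Now use $\tau=(\max L+\min R)/2$.

For (c), note that projection cannot increase a gain and preserves the gain of $(L,R)$. So $(L,R)$ is also optimal for the numbers $\psi(x)$. Let $\omega\in[1/2,1]$ be the mean of $\psi$ over the first $j$ points of $R$. If $j<n_R$, moving these points to $L$ cannot help, so
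$$\frac{n_L}{n_L+j}\,\omega^2\ge\frac{n_R}{n_R-j}(1-\omega)^2.$$
Thus $\omega\ge(1-\omega)\sqrt{1+j/m}$, which gives $\omega\ge\frac12+\frac j{12m}$. This also holds if $j=n_R$, since then $\omega=1$. The $j$-th point of $R$ therefore exceeds $\max L$ by at least $jD/(13m)$, and exceeds $\tau$ by at least half as much. The left side is symmetric. ∎

**Lemma 4.** Suppose the descent at $Q$ chooses $J$ over its sibling $J'$.

(a) If $v_J<v_{J'}$, then $N_J<N_{J'}$ and $v_Q-v_J\le C_p\sqrt{2\ln N_Q/N_J}$.

(b) In all cases, $\sqrt{N_{J'}/N_J}\ge1-(v_J-v_{J'})_+\sqrt{N_{J'}}/C_p$.

*Proof.* Rearrange the comparison of the two scores, using $2\ln N_Q\ge1$. ∎

### A.2 Proof of Lemma 1

**Choosing a round.** Put $\epsilon=n^{-1/2}$. Call a sample *isolated* if, when drawn, it is farther than $\epsilon$ from all fitted samples. An interval of length $\epsilon$ receives at most $P$ isolated samples. So only $O(\sqrt n)$ rounds belong to a period containing one.

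We can therefore choose a round in $(t_0,t]$ that lands in $W$ and whose period has no isolated sample. In this round, $W$ holds at least $n/5$ fitted samples, and every sample is within $\epsilon$ of a fitted sample in the same leaf. We bound the decrease of $v$ along this round's path.

**Cuts inside $W$.** Every cut $\tau\in W$ on the path has
$$D\le260w.\tag{2}$$
Indeed, if $D>5w$, the node contains $W$ by Lemma 3(b). One side of $\tau$ then has at least $n/10$ fitted samples in $W$. Also $m\le n_R\le n$. Lemma 3(c) with $j=\min(m,\lceil n/10\rceil)\ge m/10$ gives (2).

Suppose a node on the path has such a cut $\tau$ as an endpoint. Its fitted samples are those nearest to $\tau$ in one of the two clusters of that cut. By (2),
$$\text{its fitted mean is within }260w\text{ of }\tau.\tag{3}$$

**Summing the drops.** Consider the steps $Q\to J$ with positive drop $v_Q-v_J$. By Lemma 4(a), both $N_Q$ and $N_J$ at least halve from one such step to the next.

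First suppose $n_Q\ge n^{4/\gamma}$. At most $n$ fitted samples lie to the right of $Q$. Adding them to the fitted samples of $Q$ gives a right tail, and each addition raises $V$ by at most 1. So the fitted samples of $Q$ have $V\ge n_Q^\gamma-n\ge n_Q^\gamma/2$. Since $D\le1$, Lemma 3 gives
$$N_J\ge m\ge\Gamma\gtrsim n_Q^\gamma/\ln n_Q.$$
The drop is thus $O(n_Q^{-\gamma/3})$, and these drops sum to $O(n^{-4/3})$.

There are $O(\ln n)$ remaining steps, each with drop $O(\sqrt{\ln n/N_J})$. Those with $J\supseteq W$ contribute $O(\sqrt{\ln n/n})$ in total.

In any other such step, $J$ has a cut $\tau\in W$ as an endpoint. We claim that the split of $Q$ has $D=O(w)$. If $\tau$ is the cut of $Q$, this is (2). Otherwise $\tau$ is also an endpoint of $Q$. The fitted means of $J$ and $Q$ differ by $Dn_{J'}/n_Q$, and (3) bounds this by $260w$. The claim follows because $n_J<N_{J'}\le(P+1)n_{J'}$.

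By Lemma 3(a), the samples of $Q$ now have diameter $O(w\sqrt{N_J}+\epsilon)$. The drop is therefore
$$O\Big(\min\big\{w\sqrt{N_J},\sqrt{\ln n/N_J}\big\}+\epsilon\Big).$$
As $N_J$ decreases geometrically, these drops sum to $O(\sqrt w(\ln n)^{1/4}+\epsilon\ln n)$.

**The leaf.** The leaf has fewer than $N_{\rm thres}$ fitted samples, so it does not contain $W$. It therefore has a cut in $W$ as an endpoint. By (3), all its samples are within $O(w+\epsilon)$ of $W$, so its value is at most $\max_Wf+O(w+\epsilon)$. The value of the root is at least $\max_{S_{t_0}}f$. Adding the bounds proves the lemma. ∎

### A.3 Two Lemmas on Samples Near the Peak

**Lemma 5.** There is a constant $C\ge1$ such that, for small $b>0$, the following hold with probability $1-O(b)$. Let $\sigma\le\infty$ be the first round that lands in $[-b^2,b^2]$.

(a) If $\sigma<\infty$, some earlier sample lies in $(b^2,4b]$.

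(b) At every time before $\sigma$, the two smallest positive samples $y<y'$, if they exist, satisfy
$$y'-y\ge\frac{b^C}{1+K},\qquad K=\min(K_+,K_-).$$
Here $K_+$ counts the samples above $1.05y$ and $K_-$ counts the negative samples.

*Proof.* We use one observation twice. Suppose that, in each round up to a stopping time, a bad event has conditional probability at most $\lambda$ times that of a second event. If the second event can occur at most $M$ times, then summing over rounds bounds the probability of any bad event by $\lambda M$.

(a) Stop at the first landing in $[-b^2,4b]$, and consider a selected leaf that meets $[-b^2,b^2]$. If $[-b,-b^2]$ holds a fitted sample, the leaf contains $[b^2,b]$, because cuts are midpoints. Otherwise it contains at least one of these two intervals.

Take as second event a landing in $[b^2,b]$, or a landing in $[-b,-b^2]$ while that interval holds no fitted sample. The observation applies with $\lambda=3b$ and $M=P+1$.

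(b) Stop at $\sigma$. The *central gap* is the component containing 0 of $\Omega$ minus the fitted samples. Its length is at least $2b^2$. A leaf that overlaps it contains its left half or its right half. So a landing in the central gap falls in its middle half with conditional probability $1/2$.

A landing in the middle half shrinks the gap to at most $3/4$ of its length at the next rebuild. There are thus $O(\ln(1/b))$ such landings. With probability $1-O(b)$, both of the following hold:

- Only $O(\ln(1/b))$ rounds land in the central gap. This is a binomial tail bound.
- No sample from a leaf overlapping the central gap lands within $b^4$ of the current $y$. This is the observation with $\lambda=4b^2$, where the second event is a landing in the middle half.

Assume both. The pair $(y,y')$ changes only when a sample $x\in(0,y')$ arrives, and its new spacing is $|x-y|$. If the leaf overlaps the central gap, this spacing is at least $b^4$. That case includes the round in which the pair first exists.

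Otherwise the path turned right at a cut $\tau\le x$ whose left cluster $L$ contains the smallest positive fitted sample. Since $x<y'$, we have $\max L=y$ and $\min R\ge y'$. There are two cases.

*Case $L=\{y\}$.* The spacing at worst halves, because $\tau\ge(y+y')/2$. The left child has the larger value, so by Lemma 4(a) it holds a second sample. That sample is negative and unfitted, so it landed in the central gap during this period. This case therefore occurs $O(\ln(1/b))$ times.

*Case $L$ contains a negative sample.* Then $D\ge y/2$, and $\mu_R\ge1.1y$ by Lemma 3(b). Since all samples are at most 1, this gives $n_R\le20K_+/y$. Also $n_L\le1+K_-$. As $y\ge b^2$, Lemma 3(c) gives
$$x-y\ge\tau-y\ge D/(26m)\gtrsim b^4/(1+K).$$

Finally, $K$ never decreases. So the spacing is always $\gtrsim2^{-O(\ln(1/b))}b^4/(1+K)$. ∎

Call $b$ *good* if (a), (b) and their mirror images hold. By Borel–Cantelli, almost surely all sufficiently small dyadic $b=2^{-j}$ are good.

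The next lemma rules out a rapid collapse onto the peak. It is where $p>1$ is essential.

**Lemma 6.** There is a constant $A\ge3$ such that the following holds for all sufficiently small good $b$. If $|a|\le b^A$ and $S_t$ has at least $b^{-A}$ points in $[a,\infty)$, then
$$\sum_{x\in S_t,\ x\ge a}(x-a)^2>b^{1-p}.$$

*Proof.* Suppose the sum is at most $b^{1-p}$. Measure positions from $a$, and let $y_1,y_2,\dots$ be the nonnegative samples in order of arrival. Call a sample *far* if it exceeds $5b$. There are at most $b^{-p-1}$ far samples, and their sum is at most $b^{-p}$. Define
$$H_k=\max\Big\{\frac{(\sum_{y\in Z}y)^2}{|Z|}:\ \emptyset\ne Z\subseteq\{y_1,\dots,y_k\}\cap[0,5b]\Big\}.$$
By Cauchy–Schwarz, $H_k\le b^{1-p}$.

Put $k_0=\lceil b^{-2p-12}\rceil$. At most $4b^{-p-3}$ samples exceed $b^2/2$, so one of $y_1,\dots,y_{k_0}$ does not. By Lemma 5(a), an earlier one lies in $[b^2/2,5b]$. Thus $H_{k_0}\ge b^4/4$.

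We will show that, for an absolute integer constant $\Lambda$,
$$H_{\Lambda k}>1.001H_k\qquad\text{whenever }k\ge k_0\text{ and }\Lambda k\le b^{-A}.\tag{4}$$
For $A$ large enough, $O(\ln(1/b))$ applications of (4) contradict $H_k\le b^{1-p}$. In proving (4), we may take $b$ small in terms of $\Lambda$ and $A$.

**Step 1: consequences of a failure of (4).** Suppose (4) fails at $k$, and consider only indices up to $\Lambda k$. Write $h=H_k$, $s=\sqrt{h/k}$ and $\epsilon=10^{-6}$. The sum of the far samples is negligible compared with $\sqrt{hk}$. Hence
$$\text{any }j\ge k\text{ of the }y_i\text{ have sum at most }1.001\sqrt{hj}.\tag{5}$$
In particular, at most $2k/\epsilon^2$ of them exceed $\epsilon s$.

Let $Z$ attain $H_k$. Removing an element cannot improve $Z$, so each of its elements is at least $\sqrt h\,(\sqrt{|Z|}-\sqrt{|Z|-1})\ge s/2$.

Fix $i\ge10k/\epsilon^2$ with $y_i\le\epsilon s$, and consider the round that draws $y_i$. By then $Z$ is fitted, and $[0,\epsilon s]$ holds at least $7k/\epsilon^2$ fitted samples.

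**Step 2: a node with gain nearly $h$ or more.** Let $Q$ be the first node at which the path either

- turns right into a child with at most $10^8k$ fitted samples, or
- turns left at a cut $\tau\le5b$.

Earlier left turns discard only far samples, fewer than $k$ in total. So, up to and including $Q$, every node contains $[y_i,5b]\supseteq Z$ and has at least $(10^8-1)k$ fitted samples. Such a node is not a leaf, so $Q$ exists.

By (5), the fitted mean of $Q$ is at most $1.001\sqrt{h/n_Q}\le1.1\cdot10^{-4}s$. Apply Lemma 3(a) to $Z$, using $|Z|s\le\sqrt{h|Z|}$. The split of $Q$ then has
$$\Gamma\ge0.998h.$$

**Step 3: the turn at $Q$ is to the left.** A right turn would give $\tau\le\epsilon s$ and $m\le n_R\le10^8k$, and hence $D\ge\sqrt{\Gamma/m}\ge99\epsilon s$. By Lemma 3(c), the $m$-th fitted sample to the left of $\tau$ would be negative. Then $[0,\epsilon s]$ would hold at most $m+n_R\le2\cdot10^8k$ fitted samples, contradicting Step 1.

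**Step 4: the left child is at most slightly larger than the right.** We now have $0\le y_i\le\tau\le5b$. Since $Q$ contains $Z$, either $\min R\le5b$ or $\max L\ge0$. In both cases $\min R\le10b$.

The value of the left child exceeds that of the right child by at most some $\Delta=O((\min R+|a|)^p)$. Since $n_R(\min R)^2\le b^{1-p}$ and $n_R\le b^{-A}$,
$$N_R\Delta^2\lesssim b^{1-p}b^{2p-2}+b^{(2p-1)A}\longrightarrow0\qquad(b\to0).$$
Lemma 4(b) and the lower bound on $n_Q$ give $n_L\le1.001n_R$ and $n_R\ge k$. Therefore
$$D=\sqrt{\Gamma(1/n_L+1/n_R)}\ge1.41\sqrt{h/n_R}.$$

By (5), $\mu_R\le1.001\sqrt{h/n_R}$, so $\mu_L<0$. Thus $Q$ contains all of $[0,5b]$, and $n_Q\ge0.999i$. With Lemma 3(b), we obtain
$$0.499i\le n_R\le i,\qquad\max L\le\mu_R-0.7\sqrt{h/n_R}.$$

Suppose $y_i>\max L+0.001\sqrt{h/i}$. Since $y_i\le\tau$, it is then at least $0.001\sqrt{h/i}$ from every fitted sample. It also lies in $[0,\mu_R]\subseteq[0,2\sqrt{h/i}]$. This can happen $O(P)$ times in each dyadic range of $i$, and so $O(P\ln\Lambda)\le k$ times in all.

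Hence, for all but $O(k)$ indices $i\le\Lambda k$,
$$0\le y_i\le\mu_R-0.7\sqrt{h/n_R}+0.001\sqrt{h/i},\qquad0.499i\le n_R\le i.\tag{6}$$
Here and in Step 5, all constants are absolute and independent of $\Lambda$.

**Step 5: improving (5) to a contradiction.** Call $\theta$ *admissible* if, for some constant $C_\theta$, any $j\ge C_\theta k$ of the $y_i$ have sum at most $\theta\sqrt{hj}$. If $\theta\ge0.7$ is admissible, then (6) gives
$$y_i\le\big(1.42(\theta-0.7)+0.001\big)\sqrt{h/i}$$
for all but $O(k)$ indices. By (5), the exceptions have sum $O(\sqrt{hk})$. Any $j$ distinct indices have $\sum i^{-1/2}\le2\sqrt j$. So every constant above $2.84(\theta-0.7)+0.002$ is admissible.

Starting from $1.001$, we find that $0.86$ is admissible, and then that $0.46$ is. But then the upper bound on $y_i$ in (6) is negative for all but $O(k)$ indices. For large $\Lambda$, this is a contradiction, which proves (4). ∎

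### A.4 Proof of Lemma 2

With $C$ and $A$ as above, set
$$\eta=\frac1{8p(C+3)},\qquad\gamma=\min\Big\{\eta,\frac{\eta(p-1)}{4A}\Big\}.$$
Fix a run on which all sufficiently small dyadic $b$ are good. Choose $n_0$ so that, for every $n\ge n_0$, the scales used below are good and the asymptotic estimates below apply. By symmetry, it suffices to treat right tails.

Suppose $t$ is the first time at which a right tail $B$ of size $n\ge n_0$ has $V=V(B)<n^\gamma$. Let $c$ be its mean, and put
$$\rho=\sqrt{2V/n},\qquad W=[c-\rho,c+\rho]\cap[\min B,\max B].$$
Then $2\rho\le n^{-1/3}$, and $W$ holds at least $n/2$ samples by Chebyshev's inequality. Take a dyadic $b\in[n^{-\eta},2n^{-\eta})$.

**Case $|c|<b$.** Take a dyadic $b'\in[n^{-\eta/(2A)},2n^{-\eta/(2A)})$, and let $a=\min W$. Then $|a|\le b+\rho\le(b')^A$ and $n/2\ge(b')^{-A}$. Lemma 6 gives
$$n^{2\gamma}\lesssim(b')^{1-p}<\sum_{x\in B}(x-a)^2\le V+n\rho^2<3n^\gamma,$$
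a contradiction.

**Case $|c|\ge b$.** By the minimality of $t$, Lemma 1 applies and gives
$$\max_{S_{t_0}}f-\max_Wf\lesssim n^{-1/6}(\ln n)^{1/4}.\tag{7}$$
We show that the left side is $\gtrsim b^{p(C+3)}\ge n^{-1/8}$, which contradicts (7).

If $S_{t_0}$ meets $[-b^2,b^2]$, the left side is $\gtrsim b^p$. Otherwise, let $y$ and $y'$ be the nearest and second nearest samples to 0 on the side of $c$ at time $t_0$. Since $W$ already holds two samples, $|y'|\le|c|+\rho$. It suffices to show that $y$ is nearer to 0 than every point of $W$ by a distance $\gtrsim b^{C+3}$.

This is immediate if $|y|\le0.98|c|$. Otherwise we bound $K$ in Lemma 5(b) or its mirror image:

- If $c>0$, the samples above $1.05y\ge1.029c$ belong to $B$ and number $O(V/b^2)$.
- If $c<0$, the positive samples belong to $B$ and number at most $V/b^2$.

In both cases $K=O(b^{-3})$. Thus $|y'|-|y|\gtrsim b^{C+3}$, which is much larger than $\rho$. This gives the required distance. ∎

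### A.5 Proof of Theorem 1

Fix a run on which Lemma 2 holds and all sufficiently small dyadic $b$ are good.

First let $r>0$, and suppose that some sample, drawn at time $t_1$, has value $f(r)+\delta$ with $\delta>0$. We claim that only finitely many samples exceed $r$.

Suppose that at least $2^\ell$ samples exceed $r$ at some time, and order them as $\xi_1>\xi_2>\cdots$. For $n=2^j$ with $j\le\ell$, consider $W=[\xi_n,\xi_{n/2}]$. When $n\ge\max(n_0,4t_1)$ is large, Lemma 1 applies with $t_0\ge t_1$. So, for some $j_0$ independent of $\ell$,
$$\xi_{2^{j-1}}-\xi_{2^j}\gtrsim\delta^2/\sqrt j\qquad(j_0\le j\le\ell).$$
The left sides sum to at most 1, so $\ell$ is bounded. This proves the claim, and its mirror image holds for $r<0$.

It remains to show that the samples come arbitrarily close to 0, since the claim then applies to every $r\ne0$. Suppose instead that they avoid $[-b^2,b^2]$ for some good $b$. One side, say the positive one, receives infinitely many samples. Let $y_\infty>0$ be their infimum.

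The claim applies to every $r>y_\infty$. So the two smallest positive samples both tend to $y_\infty$, while $K_+$ stays bounded. This contradicts Lemma 5(b). ∎

### A.6 Proof of Theorem 2

Let $\mathbb P$ be the law of the run on $\Omega$, and $\mathbb Q$ the law of the run with search space $I$. Given the same history inside $I$, the two runs make the same cuts and choices. Their leaves differ only in that the outermost leaves extend to the ends of $\Omega$ under $\mathbb P$.

For such a history, let $J_t\subseteq\Omega$ be the leaf selected under $\mathbb P$, and put $\lambda_t=|J_t\cap I|/|J_t|>0$. Restricted to histories in $I^T$, the law $\mathbb P$ has density $\prod_{t\le T}\lambda_t$ with respect to $\mathbb Q$. Letting $T\to\infty$, the restriction of $\mathbb P$ to runs that never leave $I$ has density $\prod_{t\ge1}\lambda_t$.

Under $\mathbb Q$, whenever the rightmost leaf is selected, the query exceeds $(x^\circ+\max I)/2$ with probability bounded away from zero. By Theorem 1 and the conditional Borel–Cantelli lemma, that leaf is almost surely selected only finitely often. The same holds for the leftmost leaf.

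Hence, $\mathbb Q$-almost surely, all but finitely many $\lambda_t$ equal 1. Since also $x_t\to x^\circ$ under $\mathbb Q$,
$$q=\mathbb P(\text{all }x_t\in I\text{ and }x_t\to x^\circ)=\mathbb E_{\mathbb Q}\Big[\prod_{t\ge1}\lambda_t\Big]>0.$$
On this event every sampled value is at most $f(x^\circ)$, which gives the regret bound. ∎

### A.7 Proof of Corollary 1

The interval $[-\frac12,\frac12]$ is a basin for $f_0(x)=-x^2/200$. By Theorem 1, the set of all queries on $f_0$ almost surely has positive distance from $1/4$. Choose $\epsilon>0$ so that this distance exceeds $\epsilon$ with probability at least $1-\delta$.

Add to $f_0$ a nonnegative $C^\infty$ bump of height 1 supported within $\epsilon$ of $1/4$, and couple the two runs. On the above event they coincide forever. All sampled values are then at most 0, while $f^*\ge0.99$. ∎

### A.8 Proof of Proposition 1

Suppose a split node is visited infinitely often but one of its children is not. The bonus of that child tends to infinity, and the bonus of its sibling tends to zero. Since $f$ is bounded, this is impossible. By induction on depth, every node ever created is visited infinitely often.

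Fix an open interval $U\subseteq\Omega$ and a time just after an update. Some leaf $J$ has $|J\cap U|/|J|\ge|U|/|\Omega|$. It holds fewer than $N_{\rm thres}$ samples, so it remains a leaf until its next visit.

The conditional probability that $U$ is ever sampled is therefore at least $|U|/|\Omega|$ after every update. By Lévy's zero-one law, $U$ is sampled almost surely. Applying this to all intervals with rational endpoints proves density. ∎
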